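# A randomized parallel algorithm of nearly optimal complexity for many monotone operators and pseudo-contractions in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the operator evaluations needed to approximate the minimum-norm common solution of $m$ monotone Lipschitz equations in $\mathbb R^d$, assuming that a solution exists in a known ball. The setting covers convex feasibility, Lipschitz pseudo-contractions and forward–backward inclusions. Accuracy $\varepsilon$ refers to all $m$ residuals and to the excess of the norm. With $\Lambda=\ln(2md/\varepsilon)$, we give a randomized algorithm that uses
$$O(m\sqrt d\,\Lambda^{9/2})+(d\Lambda)^{O(1)}$$
evaluations. The leading term of cutting-plane and constraint-sampling methods is $md$. For $\varepsilon\le d^{-3/4}$ and $\sqrt d\le m\le e^{cd}$, with $c>0$ an absolute constant, we show that every randomized algorithm needs $\Omega(m\sqrt{d/\ln(md)})$ evaluations, even when exact metric projections are available. In this range, once $m$ exceeds a fixed power of $d\Lambda$, the complexity is therefore $m\sqrt d$ up to logarithmic factors.

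*Keywords:* Maximal monotone operator, pseudo-contraction, convex feasibility, minimum norm, oracle complexity, Steiner point.

*2020 MSC:* 47H05, 47H09, 65J15, 90C25, 90C60.

## 1. Introduction

### 1.1. Problem statement

Let $d\ge2$, and let $G_1,\dots,G_m:\mathbb R^d\to\mathbb R^d$ be monotone and $L$-Lipschitz. Suppose that $\mathcal D=\bigcap_iG_i^{-1}0$ contains a point of norm at most $R$, where $L$ and $R$ are known. The set $\mathcal D$ is closed and convex, and $x^\dagger$ denotes its element of least norm. The following examples can be mixed freely.

- $G_i=I-P_{\mathcal C}$, with $\mathcal C$ closed and convex. This gives the convex feasibility problem.
- $G_i=I-S$, with $S$ a Lipschitz pseudo-contraction, strict or not. The zeros form the fixed point set $F(S)$.
- $G_i=I-J^B_\mu(I-\mu A)$, with $A$ $\zeta$-inverse strongly monotone, $B$ maximal monotone and $0<\mu\le2\zeta$. The zeros form $(A+B)^{-1}0$.

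For $0<\varepsilon<1$, we call $x$ an *$\varepsilon$-solution* if
$$\max_i\|G_ix\|\le\varepsilon LR\qquad\text{and}\qquad\|x\|\le\|x^\dagger\|+\varepsilon R.\tag{1.1}$$
An *evaluation* computes one $G_i$ at one point. A *sweep* evaluates all $m$ operators at one point, which is the cost of one step of a parallel algorithm. We ask how many evaluations an $\varepsilon$-solution requires when there are many more constraints than unknowns.

### 1.2. Existing results

**Iteration 1.** (Crombez [6]) The next iterate is an average of relaxed projections of the current one. Each step is a sweep, and the iterates converge weakly to a feasible point in any Hilbert space.

**Iteration 2.** (Zhu, Yao and Hamdi [15]) Building on [14], these authors studied
$$u_{n+1}=\sigma_nu_n+\varsigma_nSu_n+\delta_nJ^B_{\mu_n}\big((1-\xi_n)u_n-\mu_nAu_n\big)$$
for a strict pseudo-contraction $S$. Their theorem concerns strong convergence to the minimum-norm point of $F(S)\cap(A+B)^{-1}0$. It gives no bound on the number of steps.

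**Iteration 3.** (Cutting planes [8, 13]) A sweep at the centroid of a localization set finds a violated constraint, which supplies a cut. For projections, $O(d\ln(2/\varepsilon))$ sweeps give an approximately feasible point.

**Iteration 4.** (Clarkson [5]) One solves a subproblem containing a random sample of the constraints, finds the violated constraints by a sweep, and adds them. This takes $O(d)$ sweeps.

The last two methods cost about $md$ evaluations. For $m$ convex Lipschitz inequalities, Carmon, Jambulapati, Jin and Sidford [4] obtained the dimension-free bound $\tilde O(m\varepsilon^{-2/3}+\varepsilon^{-8/3})$, and showed that its first term is optimal in sufficiently high dimension. Here $\tilde O$ hides logarithmic factors. For explicitly given linear inequalities, $\tilde O(\sqrt d)$ interior-point iterations suffice [11], but that method works with the coefficient matrix. To our knowledge, the best leading term previously available for black-box constraints was $m\min\{d,\varepsilon^{-2/3}\}$.

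### 1.3. Minimization problem

Put $\Lambda=\ln(2md/\varepsilon)$. Theorem 3.2 shows that (1.1) can be achieved, with probability at least $9/10$, by
$$O(\sqrt d\,\Lambda^{9/2})\ \text{ sweeps}\qquad\text{and}\qquad m+(d\Lambda)^{O(1)}\ \text{ further evaluations}.$$
No regularity of the intersection is assumed. Theorem 3.3 gives a lower bound that matches the leading term up to logarithmic factors when $\varepsilon\le d^{-3/4}$ and $\sqrt d\le m\le e^{cd}$.

The question raised in [15] was whether the minimum-norm solution can be found without projections. Our lower bound allows the metric projection onto each solution set $G_i^{-1}0$, whereas our algorithm needs only the values of the $G_i$. So in the stated range, these projections can improve the leading term by logarithmic factors at most.

The algorithm keeps a small working set of constraints. In each round it chooses a center and a zonotope around it, both satisfying the working constraints. A few random sweeps then certify the whole zonotope for most other constraints, and those that fail join the working set. Each constraint thus contains the zonotopes of all rounds but one. We choose the centers so that the error from that one round is absorbed by earlier zonotopes. A weighted average of the centers then nearly satisfies every constraint.

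The working set comes from [5]. Charging the movement of a Steiner point to the loss of mean width comes from nested convex body chasing [3]. Our change of metric is a regularized form of the minimal mean width position [7], and heavy-tailed weights are a standard device for detecting an $\ell_1$ norm [9]. The lower bound combines a chain hidden among the constraints, as in [4], with a convex-body version of the wall of [2].

**Remark 1.1.** The results are finite-dimensional and assume exact real arithmetic. The exponent in $(d\Lambda)^{O(1)}$ is large, and we have not tried to reduce it. We claim an improvement over $md$ only when $m$ exceeds a fixed power of $d\Lambda$. A rate for $\|x-x^\dagger\|$ needs an error bound; see Corollary 3.5.

## 2. Preliminaries

### 2.1. Notations

By scaling, we assume $L=R=1$. The closed unit ball is $\mathbb B$, the Frobenius norm is $\|\cdot\|_F$, and sums of sets are Minkowski sums. The letter $C$ denotes absolute constants.

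- For $0<\tau\le1$, let $V_i(\tau)=\operatorname{conv}\{x\in3\mathbb B:\|G_ix\|\le\tau\}$. This compact convex set contains $x^\dagger$.

- For a nonempty compact convex set $O$, let $h_O(\theta)=\max_{y\in O}\langle\theta,y\rangle$. For almost every $\theta$, the gradient $\nabla h_O(\theta)$ exists and is the maximizer.

- Let $g,g'$ be independent standard Gaussian vectors. The Gaussian width of $O$ is $w(O)=\mathbb E\,h_O(g)$. Comparison with a segment shows that $w(O)\le1$ implies $\operatorname{diam}O\le\sqrt{2\pi}<3$.

- The *center* and the *zonotope* of a list $y_1,\dots,y_N$ are
$$z=\frac1N\sum_ky_k,\qquad Z=\Big\{\frac1N\sum_kc_k(y_k-z):|c_k|\le1\Big\}.$$
Every point of $z+\frac16Z$ is a convex combination $\frac1N\sum_kb_ky_k$ with $b_k\in[\frac23,\frac43]$.

- We fix $\kappa=10^{-6}/d$ and $a=2\sqrt{\ln(40d/\kappa)}$. Then $1\le a\le9\sqrt d$.

We use the central-cut ellipsoid method [8]. Given an ellipsoid and a half-space whose boundary passes through its center, it produces an ellipsoid that contains their intersection and has at most $e^{-1/(2d+2)}$ times the volume.

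### 2.2. Lemmas

**Lemma 2.1.** *If $x\in V_i(\tau)$, then $\|G_ix\|\le7\sqrt\tau$.*

*Proof.* Put $u=G_ix$ and $x'=x-u/2$. Lipschitz continuity gives $\|u\|\le7$ and $\langle G_ix',u\rangle\ge\|u\|^2/2$. If $y\in3\mathbb B$ and $\|G_iy\|\le\tau$, then monotonicity gives
$$\langle G_ix',y-x'\rangle\le\tau\|y-x'\|\le9.5\,\tau.$$
The left side is affine in $y$, so the last bound also holds at $y=x$. Hence $\|u\|^2/4\le9.5\,\tau$. □

Fix a radius $\rho\in[0,1]$ and a tolerance $\tau\in(0,1]$. Put
$$\delta_1=\tau_1=\tau,\qquad\delta_{j+1}=\delta_j/8,\qquad\tau_{j+1}=\delta_j\tau_j/100.$$
For $W\subset\{1,\dots,m\}$, define
$$O^j(W)=(\rho+\delta_j)\mathbb B\ \cap\ \bigcap_{i\in W}\big(V_i(\tau_j)+\delta_j\mathbb B\big).$$
These compact convex sets decrease as $j$ or $W$ increases, and they contain $x^\dagger$ if $\rho\ge\|x^\dagger\|$. By Lemma 2.1,
$$\|G_iy\|\le8\sqrt\tau\qquad\text{for }y\in O^1(W),\ i\in W.\tag{2.1}$$

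**Lemma 2.2.** *Suppose $\rho\ge\|x^\dagger\|$. Given $j$, $W$ and $\theta\ne0$, one can compute $y\in O^j(W)$ with*
$$\langle\theta,y\rangle\ge h_{O^{j+1}(W)}(\theta).$$
*Only operators in $W$ are evaluated, each at most $(2dj\ln(3/\tau))^C$ times.*

*Proof.* We first give a procedure which, for $y\in2\mathbb B$ and an index $i$, either certifies $y\in V_i(\tau_j)+\delta_j\mathbb B$ or returns a half-space that has $y$ on its boundary and contains $V_i(\tau_{j+1})+2\delta_{j+1}\mathbb B$.

Put $\mu=\delta_j/\tau_j$, $\nu=\delta_j^2/100=\mu\tau_{j+1}$, and $\Phi(x)=x+\mu G_ix-y$. The zero $x^*$ of $\Phi$ satisfies $\|x^*-x^\dagger\|\le\|y-x^\dagger\|\le3$. If $\|\Phi(x)\|>\nu$, then
$$\langle\Phi(x),x-x^*\rangle\ge\|x-x^*\|^2\ge\frac{\nu}{(1+\mu)^2}\|\Phi(x)\|.$$
So the cut at $x$ with normal $\Phi(x)$ keeps the ball of radius $\nu/(1+\mu)^2$ about $x^*$. The ellipsoid method started from $5\mathbb B$ therefore finds $x$ with $\|\Phi(x)\|\le\nu$ in $O(d^2\ln((1+\mu)/\nu))$ evaluations.

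Let $u=y-x$. If $\|u\|\le\delta_j/2$, then $\|G_ix\|\le\tau_j$ and $x\in3\mathbb B$, which is the required certificate. Otherwise, for $y'\in3\mathbb B$ with $\|G_iy'\|\le\tau_{j+1}$, monotonicity gives
$$\langle u,y'-x\rangle\le2\nu\|y'-x\|\le2\nu(5+\|u\|)\le\tfrac12\|u\|^2.$$
Thus $\langle u,y'-y\rangle\le-\frac12\|u\|^2\le-2\delta_{j+1}\|u\|$, and $\{v:\langle u,v-y\rangle\le0\}$ is the required half-space.

Now run the ellipsoid method from $2\mathbb B$. At a center $y$ with $\|y\|>\rho+\delta_j$, cut with normal $y$. At any other center, apply the procedure for every $i\in W$, and use a returned half-space if there is one. If there is none, then $y\in O^j(W)$. In that case record $y$ and keep $\{v:\langle\theta,v-y\rangle\ge0\}$.

Let $y^*$ maximize $\langle\theta,\cdot\rangle$ on $O^{j+1}(W)$. The half-ball
$$\{y^*+v:\|v\|\le\delta_{j+1},\ \langle\theta,v\rangle\ge0\}$$
survives all cuts of the first two kinds. By comparing volumes, part of it is removed within $O(d^2\ln(2/\delta_{j+1}))$ steps, necessarily by a cut of the third kind. Hence the best recorded point has the stated property. The evaluation bound follows from $\ln(1/\tau_j)=O(j^2\ln(3/\tau))$. □

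**Lemma 2.3.** *Let $\alpha,\beta,\vartheta\in(0,1)$, and let $W_0$ consist of*
$$s=\big\lceil\beta^{-1}\big(d\ln(5/\alpha)+\ln(1/\vartheta)\big)\big\rceil$$
*independent uniform indices. With probability at least $1-\vartheta$, every $y\in2\mathbb B$ with $\max_{i\in W_0}\|G_iy\|\le\alpha$ has $\|G_iy\|>3\alpha$ for at most $\beta m$ indices $i$.*

*Proof.* Take an $\alpha$-net of $2\mathbb B$ with at most $(5/\alpha)^d$ points, and for each net point $y'$ consider $\{i:\|G_iy'\|>2\alpha\}$. With probability at least $1-\vartheta$, the sample meets every one of these sets that has more than $\beta m$ elements. If $y$ is as in the statement and $\|y-y'\|\le\alpha$, then the set belonging to $y'$ misses $W_0$ and contains $\{i:\|G_iy\|>3\alpha\}$. □

A *test point* of a list $y_1,\dots,y_N$ is the random convex combination
$$X=\frac{\sum_k\omega_ky_k}{\sum_k\omega_k},$$
where the $\omega_k$ are independent and $\mathbb P(\omega_k>t)=1/t$ for $t\ge1$.

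**Lemma 2.4.** *Put $\lambda=1+\ln4N$. If a closed convex set $K$ does not contain $z+\frac16Z$, then $\mathbb P(X\notin K)\ge1/(32\lambda)$.*

*Proof.* Choose an affine function $f$ that is nonpositive on $K$ and positive at some point of $z+\frac16Z$. Let $f_k^\pm$ be the positive and negative parts of $f(y_k)$, and put $M_\pm=\sum_kf_k^\pm$. Then $\frac43M_+>\frac23M_-$, so $M_-<2M_+$.

With probability at least $3/4$, all $\omega_k\le4N$. Also $\mathbb E\min\{\omega_k,4N\}=\lambda$. By Markov's inequality, $\sum_kf_k^-\omega_k\le4\lambda M_-$ with probability at least $1/2$. The indices with $f_k^+>0$ involve different weights, and
$$\mathbb P\Big(\max_kf_k^+\omega_k>8\lambda M_+\Big)=1-\prod_k\Big(1-\frac{f_k^+}{8\lambda M_+}\Big)\ge1-e^{-1/(8\lambda)}\ge\frac1{16\lambda}.$$
When these two independent events both occur, $f(X)>0$. □

The next lemma selects the centers. For a $d\times d$ matrix $U$, put
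$$\theta_U=(I-U)g+\tfrac1{10}g',\qquad\phi_O(U)=\mathbb E\,h_O(\theta_U),\qquad F_O(U)=\phi_O(U)+\frac{\|U\|_F^2}{2d}.$$
The function $\phi_O$ is convex and nonnegative, and it does not change when $O$ is translated. Let $U_O$ be the minimizer of $F_O$, and put
$$\Psi(O)=F_O(U_O),\qquad s_O=\mathbb E\,\nabla h_O(\theta_{U_O})\in O.$$
The potential $\Psi$ is monotone under inclusion. If $w(O)\le1$, then $0\le\Psi(O)\le F_O(0)\le2$, and $\phi_O$ is $3$-Lipschitz in the Frobenius norm.

**Lemma 2.5.** *Suppose $w(O)\le1$, and write $\theta^*=\theta_{U_O}$.*

(i) *$U_O$ is symmetric, $0\preceq U_O\preceq I$, and $\phi_O(U_O)\le0.35$.*

(ii) *For every nonempty compact convex $O'\subset O$,*
$$\operatorname{dist}(s_O,O')\le10a\big(\Psi(O)-\Psi(O')\big)+\kappa.$$

(iii) *If a random point $y\in O$ satisfies $\mathbb E[h_O(\theta^*)-\langle\theta^*,y\rangle]\le\xi$, then $\|\mathbb Ey-s_O\|\le\sqrt{60\xi}$.*

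*Proof.* Translate so that $O\subset3\mathbb B$. The function $\tilde h(v)=\mathbb E\,h_O(v+g'/10)$ is smooth and convex. Gaussian integration by parts gives
$$\nabla^2\tilde h(v)=10\,\mathbb E\big[\nabla h_O(v+g'/10)\,g'^{\top}\big]\preceq30I.$$

(i) Write $U=U_O$ and $H=\mathbb E\,\nabla^2\tilde h((I-U)g)\succeq0$. Stationarity and integration by parts give
$$\frac Ud=\mathbb E\big[\nabla h_O(\theta^*)\,g^\top\big]=H(I-U).$$
Hence $U=(I+dH)^{-1}dH$, which proves the first two claims. Moreover,
$$\phi_O(U)=\mathbb E\langle\nabla h_O(\theta^*),\theta^*\rangle\le\frac1d\operatorname{tr}\big(U(I-U)\big)+\frac{w(O)}{10}\le\frac14+\frac1{10}.$$

(ii) Let $D=h_O-h_{O'}$, so that $0\le D(\theta)\le3\|\theta\|$. We have
$$\mathbb E\,D(\theta^*)=F_O(U_O)-F_{O'}(U_O)\le\Psi(O)-\Psi(O'),\qquad\big(\mathbb E\,D(\theta^*)^2\big)^{1/2}\le4d.$$
The point $s'=\mathbb E\,\nabla h_{O'}(\theta^*)$ lies in $O'$, and integration by parts gives $s_O-s'=10\,\mathbb E[D(\theta^*)g']$. For a unit vector $u$, we have $\mathbb E(\langle g',u\rangle-a)_+^2\le e^{-a^2/2}$. By the Cauchy–Schwarz inequality,
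$$\langle s_O-s',u\rangle\le10a\,\mathbb E\,D(\theta^*)+40d\,e^{-a^2/4}.$$
The last term equals $\kappa$.

(iii) For every vector $v$,
$$\mathbb E\langle\theta^*+v,y\rangle\le\mathbb E\,h_O(\theta^*+v)\le\mathbb E\,h_O(\theta^*)+\langle s_O,v\rangle+15\|v\|^2.$$
Thus $\langle\mathbb Ey-s_O,v\rangle\le\xi+15\|v\|^2$. Take $v=(\mathbb Ey-s_O)/30$. □

We approximate these objects by stochastic gradient steps, in the manner of [12]. Let $O\subset O^+$ be nonempty compact convex sets with $w(O^+)\le1$. An *$N$-sampler* returns, for each $\theta\ne0$ and with fresh randomness, a point of $O^+$ whose mean $\bar y(\theta)$ satisfies
$$\bar y(\theta)\in O,\qquad\langle\theta,\bar y(\theta)\rangle\ge h_O(\theta)-3\|\theta\|/N.\tag{2.2}$$
Obtain a reference point $y_0$ by one call, and put $U_0=0$. For $k=1,\dots,N$, draw fresh Gaussian vectors $g_k,g_k'$ and set
$$\theta_k=(I-U_{k-1})g_k+\tfrac1{10}g_k',\qquad y_k=\text{the answer to }\theta_k,\qquad U_k=\frac dk\sum_{l=1}^k(y_l-y_0)g_l^\top.\tag{2.3}$$
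The output consists of the list $y_1,\dots,y_N$, its center $z$ and zonotope $Z$, and
$$\hat U=U_N,\qquad\psi=\frac1N\sum_k\langle\theta_k,y_k-y_0\rangle+\frac{\|\hat U\|_F^2}{2d}.$$

**Lemma 2.6.** *There is an absolute constant $C_0$ such that, if $N\ge C_0d^{18}\vartheta^{-6}$, then with probability at least $1-\vartheta$,*
$$\|\hat U-U_O\|_F\le\kappa,\qquad\|z-s_O\|\le\kappa,\qquad|\psi-\Psi(O)|\le\kappa,\qquad\hat U^\top\mathbb B\subset daZ+3\kappa\mathbb B.\tag{2.4}$$

*Proof.* Translate so that $y_0=0$; then $O^+\subset3\mathbb B$. Let $\mathbb E_k$ denote expectation conditional on the steps before $k$. Put
$$\Gamma_k=U_{k-1}/d-y_kg_k^\top,\qquad\Delta_k=U_k-U_O,\qquad e_k=3\,\mathbb E_k\|\theta_k\|/N.$$
Then $U_k=U_{k-1}-\frac dk\Gamma_k$. Directly from (2.3),
$$\mathbb E\|U_k\|_F^2\le9d^3,\qquad\mathbb E\|\theta_k\|^2\le21d^3,\qquad\mathbb E\|\Gamma_k\|_F^2\le36d.$$

Let $\theta_k^*=\theta_k+\Delta_{k-1}g_k$, whose conditional law is that of $\theta_{U_O}$. By (2.2),
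$$\phi_O(U_O)\ge\mathbb E_k\langle\theta_k^*,y_k\rangle\ge\phi_O(U_{k-1})-e_k+\langle\mathbb E_k[y_kg_k^\top],\Delta_{k-1}\rangle.$$
Consequently,
$$\langle\mathbb E_k\Gamma_k,\Delta_{k-1}\rangle\ge F_O(U_{k-1})-F_O(U_O)+\frac{\|\Delta_{k-1}\|_F^2}{2d}-e_k\ge\frac{\|\Delta_{k-1}\|_F^2}{2d}-e_k.$$
For $r_k=\mathbb E\|\Delta_k\|_F^2$, expanding the square gives
$$kr_k\le(k-1)r_{k-1}+\frac{28d^{5/2}}N+\frac{36d^3}k.$$
Hence $r_k\le64d^3(1+\ln N)/k$ for $1\le k\le N$. Since $r_0\le d$, both $\sqrt{r_N}$ and $\frac1N\sum_k\sqrt{r_{k-1}}$ are at most $Cd^{3/2}N^{-1/3}$.

Next, (2.2) gives
$$\mathbb E_k\big[h_O(\theta_k^*)-\langle\theta_k^*,\bar y(\theta_k)\rangle\big]\le e_k+6\|\Delta_{k-1}\|_F.$$
Apply Lemma 2.5(iii) conditionally. The average of the martingale differences $y_k-\mathbb E_ky_k$ has expected norm at most $3/\sqrt N$. It follows that $\mathbb E\|z-s_O\|\le Cd^{3/4}N^{-1/6}$.

Similarly, $\langle\theta_k,y_k\rangle$ has second moment at most $189d^3$, and its conditional mean is within $e_k+3\|\Delta_{k-1}\|_F$ of $\phi_O(U_O)$. Together with the bound on $r_N$, this gives $\mathbb E|\psi-\Psi(O)|\le Cd^2N^{-1/3}$.

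Finally, put $\bar g=\frac1N\sum_kg_k$. For $v\in\mathbb B$,
$$\hat Uv=\frac dN\sum_k\langle g_k,v\rangle(y_k-z)+d\langle\bar g,v\rangle z.$$
Truncating the coefficients at $\pm a$ shows that
$$\operatorname{dist}(\hat Uv,daZ)\le3d\Big(\frac1N\sum_k\chi(\langle g_k,v\rangle)+\|\bar g\|\Big),\qquad\chi(t)=(|t|-a)_+.$$
Here $\mathbb E\chi(\langle g,v\rangle)\le e^{-a^2/2}\le\kappa/(6d)$. Since $\chi$ is $1$-Lipschitz and $\chi(0)=0$, symmetrization and the contraction principle [10, Theorem 4.12] give
$$\mathbb E\sup_{v\in\mathbb B}\Big|\frac1N\sum_k\chi(\langle g_k,v\rangle)-\mathbb E\chi(\langle g,v\rangle)\Big|\le4\sqrt{d/N}.$$
So $\hat U\mathbb B\subset daZ+(\kappa/2+Y)\mathbb B$ for a random variable $Y\ge0$ with $\mathbb EY\le15d^{3/2}N^{-1/2}$.

Each of the four errors has expectation at most $Cd^2N^{-1/6}$. By Markov's inequality, all four are at most $\kappa/2$ with probability at least $1-\vartheta$, if $C_0$ is large enough. Since $U_O$ is symmetric, we then have $\|\hat U-\hat U^\top\|_F\le\kappa$, and (2.4) follows. □

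## 3. Algorithm and Convergence

Put
$$\alpha=\frac{\varepsilon^2}{600},\qquad\tau=\Big(\frac\alpha8\Big)^2,\qquad\ell=\Big\lceil\log_2\frac3\varepsilon\Big\rceil,\qquad n=\lceil40a\sqrt d\rceil,\qquad T=\ell(2n+1),$$
$$\vartheta=\frac1{10(\ell+1)(2T+1)},\qquad N=\lceil C_0d^{18}\vartheta^{-6}\rceil,\qquad q=\Big\lceil32(1+\ln4N)\ln\frac m\vartheta\Big\rceil.$$
Note that $5n\kappa\le1$. Let $P\le(d\Lambda)^C$ bound the number of evaluations of any one operator in $T(N+1)$ calls of Lemma 2.2 with $j\le\ell N$. Put $\beta=1/((\ell+1)TqP)$, and take $s$ from Lemma 2.3.

**Algorithm 3.1.** The input is a radius $\rho\in[0,1]$.

*Initialization.* Let the working set $W$ consist of $s$ independent uniform indices. Put $\mathcal B_0=2\sqrt d\,\mathbb B$.

*Epoch $e=0,\dots,\ell-1$.* Gaussian vectors, matrices and norms in (a) and (c) refer to the inner product whose unit ball is the ellipsoid $\mathcal B_e$. The sets $O^j(W)$ and the residuals $\|G_iX\|$ keep their original meaning.

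Perform (a) and (b) in each round $t=1,\dots,2n+1$, and then perform (c).

(a) Run (2.3) with the following sampler: choose $j$ uniformly from $\{eN+1,\dots,eN+N\}$ and apply Lemma 2.2 to $(j,W,\theta)$. Denote the outputs by $z_t,Z_t,\hat U_t,\psi_t$.

(b) Draw $q$ independent test points of the list, and make a sweep at each. Add to $W$ every index $i$ with $\|G_iX\|>3\alpha$ at some test point $X$.

(c) Select $n$ rounds $t\le2n$ with $\psi_t-\psi_{t+1}\le2/n+2\kappa$. Let $x_e$, $\bar Z_e$ and $\bar U$ be the averages of $z_t$, $Z_t$ and $\hat U_t$ over the selected rounds. Put
$$\mathcal B_{e+1}=\big\{v:\|(I-\bar U)^\top v\|^2+\tfrac1{100}\|v\|^2\le0.16\big\}.$$

*Output.* Form
$$x=\frac1{2^\ell-1}\sum_{e=0}^{\ell-1}2^ex_e.$$
Accept $x$ if one more sweep shows $\max_i\|G_ix\|\le\varepsilon$.

The run stops without accepting if a call of Lemma 2.2 records no point within its step bound, if the selection in (c) is impossible, or if $|W|>s+Tq\beta m$.

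**Theorem 3.2.** *Let $G_1,\dots,G_m:\mathbb R^d\to\mathbb R^d$ be monotone and $L$-Lipschitz, with a common zero of norm at most $R$. Bisection on $\rho$, with $\ell+1$ runs of Algorithm 3.1, returns an $\varepsilon$-solution with probability at least $9/10$. It always uses at most $C\sqrt d\,\Lambda^{9/2}$ sweeps and $m+(d\Lambda)^C$ further evaluations.*

*Proof.* In Steps 1–3 we consider one run with $\rho\ge\|x^\dagger\|$. Put $K_i=V_i(3\alpha)$. By (2.1),
$$O^1(W)\subset K_i\qquad\text{for }i\in W.\tag{3.1}$$

**Step 1. One epoch.** Let $W_t$ be the working set at the start of round $t$ of epoch $e$, and let $W_{2n+2}$ be the working set at the end of the epoch. We prove by induction on $e$ that, in the inner product of $\mathcal B_e$,
$$w\big(O^{eN+1}(W_1)\big)\le1,\tag{3.2}$$
provided (2.4) has held in all earlier rounds. This is true for $e=0$, because the set lies in $2\mathbb B$.

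Assume (3.2) and work in that inner product. Define the decreasing sequence of convex sets
$$O_t=\frac1N\sum_{j=eN+1}^{eN+N}O^j(W_t).$$
The mean answer of the sampler in round $t$ lies in $O_t$. By Lemma 2.2, its inner product with $\theta$ is at least
$$h_{O_t}(\theta)-\frac1N\Big(h_{O^{eN+1}(W_t)}(\theta)-h_{O^{eN+N+1}(W_t)}(\theta)\Big)\ge h_{O_t}(\theta)-\frac{3\|\theta\|}N.$$
So it is an $N$-sampler for $O=O_t$ and $O^+=O^{eN+1}(W_t)$. Conditionally on the past, (2.4) holds in this round with probability at least $1-\vartheta$. Assume that it holds in every round of the epoch.

The numbers $\Psi(O_t)-\Psi(O_{t+1})$ are nonnegative, and their sum is at most $2$. At least $n$ of the first $2n$ are therefore at most $2/n$, so the selection in (c) is possible. In a selected round, $\Psi(O_t)-\Psi(O_{t+1})\le2/n+4\kappa$. Lemma 2.5(ii) and (2.4) give
$$\operatorname{dist}(z_t,O_{t+1})\le10a(2/n+4\kappa)+2\kappa\le30a/n.$$
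That is,
$$z_t\in O_{t+1}+\frac{30a}n\mathcal B_e\qquad\text{for every selected }t.\tag{3.3}$$

Since $O_{2n+2}\subset O_t$ for all $t$, convexity and Lemma 2.5(i) give
$$\phi_{O_{2n+2}}(\bar U)\le\frac1n\sum_{t\text{ selected}}\phi_{O_t}(\hat U_t)\le0.35+3\kappa\le0.4.$$
The random functional $v\mapsto\langle\theta_{\bar U},v\rangle/0.4$ is a standard Gaussian functional for the inner product of $\mathcal B_{e+1}$. Also $O^{(e+1)N+1}(W_{2n+2})\subset O_{2n+2}$. This proves (3.2) for $e+1$.

If $v\in\mathcal B_{e+1}$, then $\|(I-\bar U)^\top v\|\le0.4$ and $\|v\|\le4$. Writing $v=(I-\bar U)^\top v+\bar U^\top v$ and using (2.4), we obtain
$$\mathcal B_{e+1}\subset(0.4+12\kappa)\mathcal B_e+4da\bar Z_e\subset\tfrac12\mathcal B_e+4da\bar Z_e.$$
By induction,
$$2^e\mathcal B_e\subset\mathcal B_0+8da\sum_{f<e}2^f\bar Z_f.\tag{3.4}$$
From now on, norms are the original ones.

**Step 2. The tests.** If $i\in W$ at the start of a round, then (3.1) gives
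$$z_t+\tfrac16Z_t\subset K_i.\tag{3.5}$$
Suppose instead that $i\notin W$ and that (3.5) fails. A test point outside $K_i$ has $\|G_iX\|>3\alpha$. By Lemma 2.4 and the choice of $q$, the index $i$ is added in this round with probability at least $1-\vartheta/m$.

Outside an event of probability at most $T\vartheta$, we may therefore assume that *for every $i$, the inclusion (3.5) holds in all rounds of the run, except possibly the one round in which $i$ is added to $W$.*

Every test point lies in $O^1(W)$, so its residuals on the initial sample are at most $\alpha$. On the event of Lemma 2.3, each test point adds at most $\beta m$ indices. Hence the bound on $|W|$ is never exceeded. The excluded events of Steps 1 and 2 have total probability at most $(2T+1)\vartheta$.

**Step 3. The average is nearly feasible.** Fix $i$. If $i$ was not added in a selected round, then all selected centers lie in $K_i$, and so does $x$.

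Suppose that $i$ was added in the selected round $t$ of epoch $e$. Then $O_{t+1}\subset K_i$. By (3.3), and because the other selected centers lie in $K_i$,
$$x_e\in K_i+\frac{30a}{n^2}\mathcal B_e.$$
The choice of $n$ gives $240a^2d/n^2\le1/6$ and $(30a/n^2)\mathcal B_0\subset\mathbb B$. Thus (3.4) yields
$$2^ex_e\in2^eK_i+\mathbb B+\sum_{f<e}2^f\cdot\tfrac16\bar Z_f.$$
For every $f\ne e$, (3.5) gives $x_f+\frac16\bar Z_f\subset K_i$. Adding the terms $2^fx_f$, we find
$$(2^\ell-1)x\in(2^\ell-1)K_i+\mathbb B.$$

In both cases, $\operatorname{dist}(x,K_i)\le1/(2^\ell-1)\le\varepsilon/2$. By Lemma 2.1,
$$\|G_ix\|\le7\sqrt{3\alpha}+\varepsilon/2\le\varepsilon.$$
So a run with $\rho\ge\|x^\dagger\|$ accepts with probability at least $1-(2T+1)\vartheta$.

**Step 4. The norm.** For every $\rho$, an accepted point has all residuals at most $\varepsilon$ and norm at most $\rho+\tau$. Run first with $\rho=1$. Then bisect $[\rho_-,\rho_+]=[0,1]$ a total of $\ell$ times, replacing $\rho_+$ by the midpoint if the run there accepts, and replacing $\rho_-$ otherwise.

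With probability at least $9/10$, every run with $\rho\ge\|x^\dagger\|$ accepts. Then $\rho_-\le\|x^\dagger\|$ throughout, and the last accepted point has norm at most
$$\|x^\dagger\|+2^{-\ell}+\tau\le\|x^\dagger\|+\varepsilon.$$

**Step 5. The cost.** There are at most $(\ell+1)(Tq+1)$ sweeps. Since $\ell=O(\Lambda)$, $n=O(\sqrt{d\Lambda})$ and $q=O(\Lambda^2)$, this number is $O(\sqrt d\,\Lambda^{9/2})$. All other evaluations occur in Lemma 2.2. Their number is at most
$$(\ell+1)P(s+Tq\beta m)=m+(\ell+1)Ps\le m+(d\Lambda)^C.\qquad\square$$

We now show that the factor $\sqrt d$ is necessary.

**Theorem 3.3.** *Put*
$$r=\Big\lfloor\min\Big\{(4\varepsilon)^{-2/3},\ \sqrt{\frac d{48\ln(md)}}\Big\}\Big\rfloor,$$
*and suppose $r\ge16$ and $m\ge2r$. For every randomized algorithm that makes at most $mr/16$ evaluations, there is an instance with $G_i=I-P_{\mathcal C_i}$ and $L=1$ on which its output satisfies $\max_i\|G_ix\|\le\varepsilon R$ with probability less than $1/4$.*

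*In particular, there is an absolute constant $c>0$ such that $\Omega(m\sqrt{d/\ln(md)})$ evaluations are necessary when $\varepsilon\le d^{-3/4}$ and $\sqrt d\le m\le e^{cd}$.*

*Proof.* By scaling we may take $R=r^{-1/2}$. We construct a random instance, and by averaging it suffices to consider deterministic algorithms.

Put $\eta=1/(2r)$. Choose a uniformly random orthonormal system $v_1,\dots,v_r$ and, independently, a uniformly random sequence of distinct indices $i_1,\dots,i_r$. Define
$$D_k=\operatorname{conv}\big(\eta\mathbb B\cup\{v_1,\dots,v_k\}\big)\qquad(0\le k\le r),$$
$$H_1=\{x:\langle v_1,x\rangle\ge1/r\},\qquad H_j=\{x:\langle v_j,x\rangle\ge\langle v_{j-1},x\rangle-2\eta^2\}\quad(2\le j\le r).$$
Let $\mathcal C_{i_j}=D_r\cap H_j$, and let $\mathcal C_i=D_r$ for all other $i$. The point $\frac1r\sum_jv_j$ has norm $R$ and belongs to all the sets.

*A simulated oracle.* Keep a counter $k$, initially $0$. At a query $(i,x)$, first increase $k$ by one if $k<r$ and $i=i_{k+1}$. Then return the projection $y$ of $x$ onto $D_k\cap H_j$ if $i=i_j$ with $j\le k$, and onto $D_k$ otherwise. For the analysis, also project the final output onto $D_k$.

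Let $E_k=\operatorname{span}\{v_1,\dots,v_k\}$, and let $x^\perp$ be the component of $x$ orthogonal to $E_k$. Given the simulated history and $v_1,\dots,v_k$, each $v_j$ with $j>k$ is uniform on the unit sphere of $E_k^\perp$, which has dimension at least $d/2$. By the spherical cap bound [1, Lemma 2.2], the inequality
$$|\langle x^\perp,v_j\rangle|\le\eta\|x^\perp\|\tag{3.6}$$
fails with probability at most $2e^{-d\eta^2/4}\le2(md)^{-3}$. So, with probability at least $0.99$, it holds for all $j>k$ at every query and at the output.

*The simulation is exact on this event.* The set onto which we project is invariant under orthogonal maps that fix $E_k$ pointwise, and it lies in $E_k+\eta\mathbb B$. Hence $y^\perp$ is a multiple of $x^\perp$, and $\|y^\perp\|\le\eta$. By (3.6),
$$|\langle y,v_j\rangle|\le\eta^2\qquad(j>k).\tag{3.7}$$
Each $H_j$ with $j\le k$ meets the interior of $D_k$. So $x-y=u+u'$, where $u$ is normal to $D_k$ at $y$ and $u'\in E_k$ is normal at $y$ to the half-space used; if none is used, $u'=0$. Since $u^\perp$ is a multiple of $x^\perp$,
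$$\langle u,v_j\rangle\le\eta\|u\|\le h_{D_k}(u)=\langle u,y\rangle\qquad(j>k).$$
Thus $u$ is also normal to $D_r$ at $y$, and replacing $D_k$ by $D_r$ does not change the projection. It remains to consider $i=i_j$ with $j>k$. In that case $j\ge k+2$, and (3.7) gives $y\in H_j$. Therefore $y=P_{\mathcal C_i}x$ at every query.

*The counter grows slowly.* When the counter first equals $k$, the index $i_{k+1}$ is uniform among at least $m/2$ indices. The simulated answers do not depend on it until it is queried. So this stage lasts more than $m/4$ queries with conditional probability at least $1/2$. Reaching $k=r$ within $mr/16$ queries requires fewer than $r/4$ such long stages. By Hoeffding's inequality, this has probability at most $e^{-r/8}\le e^{-2}$.

Hence, with probability greater than $3/4$, the simulation is exact and ends with $k<r$. Suppose that on this event the output $x$ is within $\varepsilon R$ of every $\mathcal C_i$. Then it is within $\varepsilon R$ of $D_r$, and (3.7) gives $\langle x,v_r\rangle\le\eta^2+\varepsilon R$. The half-spaces, on the other hand, give
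$$\langle x,v_r\rangle\ge\frac1r-\varepsilon R-(r-1)(2\eta^2+2\varepsilon R).$$
Since $\eta^2=1/(4r^2)$ and $\varepsilon R\le1/(4r^2)$, we obtain
$$\frac1r\le(2r-1)\eta^2+2r\varepsilon R<\frac1r,$$
a contradiction. □

The first corollary treats the problem of [15] in $\mathbb R^d$, with any number of constraints.

**Corollary 3.4.** *Let $\mathcal C\subset\mathbb R^d$ be closed and convex. Consider $m$ constraints, each of one of the following forms:*

(i) *$x\in F(S)$, where $S:\mathcal C\to\mathcal C$ is a $k$-strict pseudo-contraction;*

(ii) *$x\in(A+B)^{-1}0$, where $A:\mathcal C\to\mathbb R^d$ is $\zeta$-inverse strongly monotone and $B$ is maximal monotone with $\operatorname{dom}B\subset\mathcal C$.*

*Suppose they have a common solution of norm at most $R$. Then Theorem 3.2 applies with $L=2$ and*
$$G=I-\big(kI+(1-k)S\big)P_{\mathcal C}\qquad\text{or}\qquad G=I-J^B_\mu(I-\mu A)P_{\mathcal C},\quad0<\mu\le2\zeta.$$

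*Proof.* In both cases $I-G$ is nonexpansive (see [15, Section 2.2]) and takes values in $\mathcal C$. So $G$ is monotone and $2$-Lipschitz, and its zeros are exactly the solutions of the constraint. □

Here $P_{\mathcal C}$ only keeps the arguments inside the domain, and $0\in\mathcal C$ is not required.

**Corollary 3.5.** *Let $L=R=1$. Every sequence of $\varepsilon_k$-solutions with $\varepsilon_k\to0$ converges to $x^\dagger$. Suppose in addition that*
$$\operatorname{dist}(x,\mathcal D)\le M\max_i\|G_ix\|^\gamma\qquad(x\in2\mathbb B)$$
*for known $M\ge1$ and $\gamma\in(0,1]$. Then, for $0<\delta<1$, Theorem 3.2 with $\varepsilon=(\delta^2/(5M))^{1/\gamma}$ gives $\|x-x^\dagger\|\le\delta$ with probability at least $9/10$.*

*Proof.* Since $\langle x^\dagger,y-x^\dagger\rangle\ge0$ for $y\in\mathcal D$, an $\varepsilon$-solution satisfies
$$\|x-x^\dagger\|^2=\|x\|^2-\|x^\dagger\|^2-2\langle x^\dagger,x-x^\dagger\rangle\le3\varepsilon+2\operatorname{dist}(x,\mathcal D).$$
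The first claim follows by compactness, and the second from the error bound. □

**Corollary 3.6.** *Let $f_1,\dots,f_m:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz, and suppose that the system $f_i\le0$ has a solution in $\mathbb B$. Let an evaluation return the value and a subgradient of one $f_i$. Then Theorem 3.2 holds with $\max\{f_i(x),0\}$ in place of $\|G_ix\|$.*

*Proof.* Outside Lemmas 2.1 and 2.2, the proof uses only that the residuals are $1$-Lipschitz. Lemma 2.1 now follows from convexity. In Lemma 2.2 take $\tau_j=\delta_j$. If $f_i(y)\le\delta_j$, then $y\in V_i(\tau_j)$. Otherwise the subgradient cut at $y$ contains $\{f_i\le\delta_j\}$, which contains $V_i(\tau_{j+1})+2\delta_{j+1}\mathbb B$. □
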